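# Crop Loss in a Double-Impulsive Pest Management Model below the Eradication Threshold: A Lower Bound and Periods That Attain Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the crop–pest–virus model of Al Basir, Chowdhury and Torres, in which a biopesticide and a chemical pesticide are applied with two independent periods. The mean doses fall short of the eradication threshold by $\varepsilon>0$. We assume that both mean doses exceed a fixed positive level and that infected pests cannot sustain themselves. Time averaging confines the long-run crop loss $L$ to an explicit interval $[L_-,L_+]$ with endpoints proportional to $\varepsilon$. For every pair of periods, we determine $L-L_-$ up to factors independent of $\varepsilon$, the periods and the initial state. It follows that no choice of periods brings this excess below a constant times $\varepsilon^{3/2}$. For small $\varepsilon$, this order is attained by two long periods whose relative difference has order $\varepsilon$. Exchanging these two periods moves the loss to within $O(\varepsilon^{3/2})$ of the worst value $L_+$. We also give a necessary and sufficient Diophantine condition for a sequence of such schedules to be asymptotically optimal.

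## 1. Introduction

Integrated pest management combines biological and chemical agents. When the available doses cannot eliminate a pest, one must decide how to time them so that the least crop is lost.

Al Basir, Chowdhury and Torres [1] proposed a model in which a virus and a chemical are applied with periods $\tau_1$ and $\tau_2$. They gave sufficient conditions for stability of the pest-free solution and compared some schedules numerically. Their stated aim was to optimize doses and frequencies for the benefit of the crop, and they left the optimal impulsive problem for future work.

Several authors have studied timing in related models. Mailleret and Grognard [2] showed, for one control, that a sufficient release rate eradicates the pest at any period, and they optimized the period against invasions. Nundloll, Mailleret and Grognard [3] found eradication budgets for two impulses when one period is an integer multiple of the other. Tang, Tang and Cheke [4] studied the timing and relative frequency of sprays and releases. For surviving pests, Zhang, Liu and Chen [5] proved permanence and local bifurcation of a periodic solution, and Courcelle, MacDonald and Patel [6] recently gave general permanence criteria for one pulse period. Lundström, Zhang and Brännström [7] found numerically that simple periodic releases are close to optimal in a crop–pest–pathogen model. We know of no earlier work that determines the order of the excess loss uniformly over two independent periods.

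Here we do so for the model of [1], at fixed mean doses below the eradication threshold and under hypothesis (H) of Section 2. Theorem 1 expresses the excess through the successive minima of a planar lattice and the direction of its shortest vector. Theorem 2 deduces that, for small dose deficit $\varepsilon$,

$$
\kappa\,\varepsilon^{3/2}\le \inf_{\tau_1,\tau_2>0}L-L_-\le C\varepsilon^{3/2}.
$$

It also shows that two almost identical schedules can give asymptotically the best and the worst loss. Theorem 3 characterizes the asymptotically optimal sequences of schedules. Equal periods, integer multiples and fixed rational ratios are all excluded.

The interval $[L_-,L_+]$ is only a benchmark, and it comes from Volterra's averaging argument [8]. Our contribution is to locate the two-period schedules inside it. We compare the nonlinear system, globally and with uniform constants, to the classical explicit solution of a nonautonomous logistic equation [9]. We then estimate that solution by the geometry of numbers. Its monotonicity in the phases is analogous to the critical-instant principle of Liu and Layland [10] for periodic tasks. One-sided Diophantine approximation was used in that subject by Eisenbrand and Rothvoß [11].

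Section 2 recalls the model. Section 3 contains the analysis, with the main theorems in Section 3.4. Section 4 gives an example, and Section 5 discusses the results and their limits.

## 2. The Impulsive Control Model

Let $x$ be the crop, $y$ and $z$ the susceptible and infected pests, $v$ the virus and $s$ the chemical. The model of [1] is

$$
\begin{aligned}
x'&=rx(1-x/k)-\alpha xy-\phi\alpha xz,\\
y'&=c_1\alpha xy-\lambda yv-dy-m_1sy,\\
z'&=c_2\phi\alpha xz+\lambda yv-(d+\delta)z-m_2sz,\\
v'&=\theta(d+\delta)z-\gamma v,\qquad s'=-\mu s.
\end{aligned}\tag{1}
$$

For $q=0,1,2,\dots$, the variable $v$ jumps by $v_i$ at time $q\tau_1$, and $s$ jumps by $s_i$ at time $q\tau_2$. We call $(v_i,s_i,\tau_1,\tau_2)$ the *schedule*. All parameters are positive, except that $\phi=0$ is allowed. Solutions are left-continuous and nonnegative, with $0<x(0)\le k$ and $y(0)>0$.

Put

$$
\beta_1=c_1\alpha k,\quad \beta_2=c_2\phi\alpha k,\quad a=\beta_1-d,\quad b=d+\delta-\beta_2,\quad \Lambda=\frac{\lambda\theta(d+\delta)}{\gamma},
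$$

$$
P_1=\frac{\lambda v_i}{\gamma},\qquad P_2=\frac{m_1s_i}{\mu},\qquad p_j=\frac{P_j}{\tau_j},\qquad \varepsilon=a-p_1-p_2 .
$$

Fixing $p_1$ and $p_2$ means fixing the amount of each agent used per unit time. For equal periods $\tau$, the Floquet multiplier of the susceptible pest in [1] is $e^{\varepsilon\tau}$. We fix $p_*\in(0,a/2)$ and assume throughout that

$$
b>0,\qquad \varepsilon>0,\qquad p_1,p_2\ge p_*.\tag{H}
$$

The condition $b>0$ also appears in the two-period stability theorem of [1].

Positive constants $C,\kappa$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on the biological parameters and $p_*$. The time from which a statement "for large $t$" holds may also depend on the schedule and the solution.

Given any sequence of time horizons tending to infinity, pass to a subsequence along which the finitely many time averages used below converge. Denote their limits by $\langle\cdot\rangle$. The *crop loss* is

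$$
L=\langle 1-x/k\rangle .
$$

Our bounds hold for every such limit, and hence for the lower and upper long-run averages. Finally, set

$$
R=\frac{\Lambda ar}{\alpha\beta_1(b+a\phi)},\qquad L_+=\frac{\varepsilon}{\beta_1},\qquad L_-=\frac{L_+}{1+R}.
$$

## 3. Dynamics of the Impulsive Model

We first reduce the loss to averages of a scalar orbit. We then estimate these averages in terms of the two periods.

### 3.1. Boundedness and Balance of the Model Variables

Let $v^\circ$ have the same initial value and jumps as $v$, with $(v^\circ)'=-\gamma v^\circ$. Define the nonnegative functions

$$
\ell=1-x/k,\quad N=y+z,\quad u=\lambda(v-v^\circ),\quad g=\beta_1\ell+u,\quad f_1=\lambda v^\circ,\quad f_2=m_1s .
$$

With $\gamma_1=\gamma$ and $\gamma_2=\mu$, the function $f_j$ decays at rate $\gamma_j$ and jumps by $\gamma_jP_j$. The function $u$ is continuous. System (1) gives

$$
\begin{aligned}
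(\ln x)'&=r\ell-\alpha(y+\phi z), & u'&=\gamma(\Lambda z-u),\\
y'&=(a-f_1-f_2-g)y, & z'&=(f_1+u)y-(b+\beta_2\ell+m_2s)z,\\
N'&=ay-bz-E, & E&:=s(m_1y+m_2z)+\ell(\beta_1y+\beta_2z).
\end{aligned}\tag{2}
$$

**Lemma 1.** *There is $t_0$ such that $N,u\lesssim1$ and $x\gtrsim1$ for $t\ge t_0$. On every bounded interval $J\subset[t_0,\infty)$,*

$$
\kappa\int_Jy-C\le\int_Jg\le C\int_Jy+C.\tag{3}
$$

*Moreover, $\langle N\rangle\lesssim\langle g\rangle$ and*

$$
\langle g\rangle=\beta_1L+\Lambda\langle z\rangle=\beta_1(1+R)L-\frac{\Lambda}{b+a\phi}\langle E\rangle.\tag{4}
$$

*Proof.* Let $\bar c=\max(c_1,c_2)$. Since $x\le k$,

$$
(N+\bar cx)'\le \bar c(r+d)k-d(N+\bar cx).
$$

Hence eventually $N\lesssim1$, and then $u\lesssim1$.

Let $x_*=\min\{k/2,\ d/(2\bar c\alpha(1+\phi))\}$. While $x<x_*$, we have $N'\le-dN/2$ and $(\ln x)'\ge r/2-\alpha(1+\phi)N$. Each such stretch therefore ends. Once $N\lesssim1$, the function $\ln x$ falls by at most $C$ during a stretch. Thus eventually $x\gtrsim1$.

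Integrating (2) over $J$ now gives

$$
r\!\int_J\ell=\alpha\!\int_J(y+\phi z)+O(1),\qquad \int_Ju=\Lambda\!\int_Jz+O(1),\qquad b\!\int_Jz=a\!\int_Jy-\int_JE+O(1).
$$

Since $E\ge0$, these imply (3). Averaging them gives $\langle N\rangle\lesssim\langle g\rangle$, the first identity in (4), and $(b+a\phi)\langle z\rangle=arL/\alpha-\langle E\rangle$. The second identity follows. ∎

**Remark 1.** Lemma 1 does not use periodicity. For any release programme with long-run dose rates $p_1,p_2$, including a feedback programme, $\int_0^tf_j\le p_jt+o(t)$. Since $y$ is bounded, $\langle g\rangle\ge\varepsilon$, and (4) gives $L\ge L_-$. So $L_-$ is a lower bound for all programmes with these mean doses.

### 3.2. Comparison with a Pulsed Logistic Orbit

Let $\sigma_j(t)=\tau_j\lceil t/\tau_j\rceil-t$ be the time until the next pulse of type $j$. Then $\sigma(t)$ lies in $\mathcal B=[0,\tau_1)\times[0,\tau_2)$. For $t\in\mathbb R$, define

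$$
X(t)=at-\sum_jP_j\lceil t/\tau_j\rceil=\varepsilon t-\sum_jp_j\sigma_j(t),\qquad I(t)=\int_{-\infty}^te^{X},\qquad W=\frac{e^X}{I}.
$$

Between pulses $W'=W(a-W)$, and a pulse of type $j$ multiplies $W$ by $e^{-P_j}$. Since $W=(\ln I)'$, we have $\langle W\rangle=\varepsilon$. Also $W(t)=\Phi(\sigma(t))$, where $\Phi=1/S$ and

$$
S(\sigma)=\int_0^\infty\exp\Big(-at+\sum_jP_j\Big\lfloor\frac{\sigma_j+t}{\tau_j}\Big\rfloor\Big)dt,\qquad\sigma\in\mathbb R^2.\tag{5}
$$

The integral converges because $\varepsilon>0$. The function $\Phi$ is positive, continuous and nonincreasing in each coordinate. In particular, $\inf W>0$ and $W\le\Phi(0)\le a$.

**Lemma 2.** *For large $t$,*

$$
W(t)\lesssim y(t)\le N(t)\lesssim\int_0^\infty e^{-bh}W(t-h)\,dh .
$$

*Proof.* The function $Y=X+f_1/\gamma_1+f_2/\gamma_2$ is continuous, and $Y'=a-f_1-f_2$. The equation for $y$ therefore gives

$$
y(t)e^{-Y(t)}\int_{t_0}^te^Y=\int_{t_0}^ty(t')\exp\Big(-\int_{t'}^tg\Big)dt'.
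$$

We have $\int^\infty y=\infty$. Otherwise (3) would give $\int^\infty g<\infty$, and $y$ would grow like $e^{Y}\to\infty$. Apply (3) to the exponent on the right and use $\int_{t'}^ty$ as the variable of integration. The right side is then $\asymp1$ for large $t$, so

$$
y(t)\asymp e^{Y(t)}\Big/\int_{t_0}^te^Y.\tag{6}
$$

We claim that, after increasing $t_0$, for $t\ge t_0$,

$$
e^{X(t)}\le e^{Y(t)}\lesssim\int_0^\infty e^{-2bh}e^{X(t-h)}dh.\tag{7}
$$

Let $h_j=\tau_j-\sigma_j(t)$ be the time since the last pulse of type $j$. Older pulses contribute at most $P_j/(e^{\gamma_j\tau_j}-1)\le a/\gamma_j$ to $f_j/\gamma_j$. Hence $f_j/\gamma_j\le P_je^{-\gamma_jh_j}+C$ for large $t$.

Call $j$ *active* if $P_je^{-\gamma_jh_j}\ge1$. For an active $j$,

$$
P_j-P_je^{-\gamma_jh_j}\ge e^{\gamma_jh_j}-1 .
$$

Let $h_*$ be the largest $h_j$ with $j$ active, or $0$ if there is none. For $h\in[h_*,h_*+1]$, we have $X(t)\le X(t-h)+ah-\sum_{j\text{ active}}P_j$. Consequently,

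$$
Y(t)\le X(t-h)+ah-e^{\min(\gamma,\mu)h_*}+C\le X(t-h)-2bh+C'.
$$

Exponentiating and integrating over these $h$ proves (7).

Integrating (7) gives $\int_{t_0}^te^Y\asymp I(t)$ for large $t$. Since $I$ increases, (6) and (7) give

$$
W(t)\lesssim y(t)\lesssim\int_0^\infty e^{-2bh}W(t-h)\,dh .
$$

The bound on $N$ follows from $N'\le(a+b)y-bN$. The transient term is absorbed because $\inf W>0$. ∎

By Lemmas 1 and 2, $\ln y$ is bounded along each solution, so $\langle g\rangle=\varepsilon$. Thus (4) gives

$$
L_-\le L\le L_+,\qquad L-L_-\asymp\langle E\rangle,\qquad L_+-L\asymp\langle z\rangle.\tag{8}
$$

Next we express averages of $W$ through $\Phi$. If $\tau_1/\tau_2$ is irrational, let $\tau_0=0$ and let $\nu$ be Lebesgue measure on $\mathbb R^2$. Otherwise, let $\tau_0>0$ generate $\tau_1\mathbb Z+\tau_2\mathbb Z$, and define

$$
\int F\,d\nu=\tau_0\sum_{q\in\mathbb Z}\int_{\mathbb R}F(h+q\tau_0,h)\,dh .
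$$

In the first case $\sigma(t)$ is equidistributed in $\mathcal B$. In the second it has period $\tau_1\tau_2/\tau_0$ and traverses the lines $\sigma_1-\sigma_2\in\tau_0\mathbb Z$ in $\mathcal B$ once per period. In both cases,

$$
\int_{\mathcal B}\Phi\,d\nu=\varepsilon\tau_1\tau_2=:A,\qquad\int_{\mathcal B}\Phi^2d\nu=\tau_1\tau_2\langle W^2\rangle.\tag{9}
$$

Let $M_j(h)$ be the long-run average of $W(q\tau_j-h)$ over $q$. For $0\le h<\tau_2$, the number $\tau_1M_2(h)$ equals $\int_0^{\tau_1}\Phi(\sigma_1,h)\,d\sigma_1$ in the irrational case. In the rational case it equals the corresponding Riemann sum over $(h+\tau_0\mathbb Z)\cap[0,\tau_1)$. The same holds with the indices exchanged. Monotonicity of $\Phi$ gives

$$
M_j(h)\le M_j(0)=:M_j,\qquad M_j\ge\varepsilon,\tag{10}
$$

where the second inequality holds because the periodic function $M_j(h)$ has mean $\varepsilon$. It also gives

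$$
0\le\tau_1M_2-\int_0^{\tau_1}\Phi(h,0)\,dh\le\tau_0\Phi(0).\tag{11}
$$

Put $K_j=M_j/(1+\tau_j)$.

**Lemma 3.** *For all periods, $L-L_-\gtrsim K_2+\langle W^2\rangle$. If $\tau_1,\tau_2\ge1$, then*

$$
L-L_-\lesssim K_2+\varepsilon\Phi(0),\qquad L_+-L\lesssim K_1+\varepsilon\Phi(0).
$$

*Proof.* Summing the residues of past pulses shows that, for large $q$,

$$
f_j(q\tau_j+h)\asymp(1+\tau_j)e^{-\gamma_jh},\qquad0<h\le\tau_j.\tag{12}
$$

*Lower bound.* For large $t$, Lemma 1 gives $\ell'\ge\kappa y-r\ell$. Also $y(t-h)\ge e^{-ah}y(t)$. Integrating over one unit of time yields $\ell\gtrsim y$, so $\langle\ell y\rangle\gtrsim\langle W^2\rangle$.

Consider the interval of length $\tau_2/(1+\tau_2)^2$ that follows $q\tau_2$. There $s\asymp1+\tau_2$ and $N'\ge-C(1+\tau_2)N$. Hence $N\gtrsim N(q\tau_2)\gtrsim W(q\tau_2)$ on this interval. Its contribution to $\int sN$ is $\gtrsim W(q\tau_2)\tau_2/(1+\tau_2)$. Thus $\langle sN\rangle\gtrsim K_2$, and (8) proves the lower bound.

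*Upper bounds.* From $N'\le(a-\min(m_1,m_2)s)N$ and (12),

$$
N(q\tau_2+h)\le N(q\tau_2)\exp\big(ah-\kappa\tau_2\min(h,1)\big),\qquad 0<h\le\tau_2 .
$$

Let $\kappa'=\min(1,\kappa/2a)$. The exponent is at most $a-\kappa\tau_2h$ for $h\le1$, and at most $-\kappa\tau_2/2$ for $1\le h\le\kappa'\tau_2$. By (12), the range $h\le\kappa'\tau_2$ therefore contributes $O(N(q\tau_2))$ to $\int sN$. By Lemma 2 and (10), the average of $N(q\tau_2)$ is $O(M_2)$. On the rest of the period, $s\lesssim1/\tau_2$. Since $\langle N\rangle\lesssim\varepsilon\le M_2$, we obtain $\langle sN\rangle\lesssim K_2$.

The same argument, applied to $y'\le(a-f_1)y$, gives $\langle f_1y\rangle\lesssim K_1$. Lemma 2 gives $N\lesssim\Phi(0)$ for large $t$, so $\langle gN\rangle\lesssim\varepsilon\Phi(0)$. Finally, $E\lesssim sN+gN$ and $b\langle z\rangle\le\langle f_1y\rangle+\langle gN\rangle$. Now apply (8). ∎

### 3.3. Geometry of the Two Impulse Intervals

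For $n=(n_1,n_2)\in\mathbb Z^2$, put

$$
T(n)=\frac{n_1P_1+n_2P_2}{a},\qquad\zeta(n)=\big(n_1\tau_1-T(n),\ n_2\tau_2-T(n)\big).
$$

Here $T(n)$ is the time a rare pest needs to recover from $n_1$ virus doses and $n_2$ chemical doses. With $\Delta=n_1\tau_1-n_2\tau_2$, direct calculation gives

$$
\zeta_1-\zeta_2=\Delta,\qquad p_1\zeta_1+p_2\zeta_2=\varepsilon T,\qquad a\zeta=(\varepsilon n_1\tau_1+p_2\Delta,\ \varepsilon n_2\tau_2-p_1\Delta).\tag{13}
$$

The set $\Gamma=\zeta(\mathbb Z^2)$ is a lattice of covolume $A/a$. Let $\rho_1\le\rho_2$ be its Euclidean successive minima. We use three standard facts about planar lattices [12]:

- The product $\rho_1\rho_2$ is comparable to the covolume, so $\rho_1\rho_2\asymp A$.
- Every closed disc of radius $\rho_2$ contains a lattice point.
- For $t\ge\rho_2$, there are $O(t^2/(\rho_1\rho_2))$ lattice points of length at most $t$.

Choose a shortest nonzero vector $\zeta^*=\zeta(n^*)$ with $T(n^*)\ge0$, and write $\zeta^*=\rho_1(\omega_1,\omega_2)$. Put $\omega_*=p_*/(4a)$. By (13),

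$$
T(n)\ge0\quad\Longrightarrow\quad\max(\zeta_1,\zeta_2)\ge2\omega_*|\zeta|.\tag{14}
$$

Suppose that $\tau_1,\tau_2\ge1$ and $\rho_1\le1/2$. Then $|n_1^*\tau_1-n_2^*\tau_2|<1$, so $n_1^*$ and $n_2^*$ are nonzero and have the same sign. Since $T(n^*)\ge0$, both are positive. Write $\tau_{\min}$ and $\tau_{\max}$ for the smaller and larger period. The inequality $\varepsilon T(n^*)\le a\rho_1$ gives

$$
\rho_1\gtrsim\varepsilon\tau_{\max},\qquad\text{and hence}\qquad\rho_2\lesssim\tau_{\min}.\tag{15}
$$

**Lemma 4.** *There is $D\asymp1+\rho_2$, a multiple of $\tau_0$ when $\tau_0>0$, such that for all $\sigma\in\mathbb R^2$,*

$$
\Phi(\sigma+(D,0))\le\tfrac14\Phi(\sigma),\qquad\Phi(\sigma+(0,D))\le\tfrac14\Phi(\sigma).
$$

*Proof.* Formula (5) gives

$$
S(\sigma+(n_1\tau_1,n_2\tau_2))=e^{aT(n)}S(\sigma),\qquad S(\sigma-(t,t))\ge e^{-at}S(\sigma)\quad(t\ge0).
$$

Let $h=(\ln4)/a$. If $T(n)\ge h$, taking $t=T(n)-h$ yields

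$$
\Phi(\sigma+\zeta(n)+(h,h))\le\tfrac14\Phi(\sigma).
$$

By monotonicity and (13), the first claim follows if $\Gamma$ meets the triangle

$$
\zeta_1\le D-h,\qquad\zeta_2\le-h,\qquad p_1\zeta_1+p_2\zeta_2\ge\varepsilon h .
$$

For large $D$, both legs of this right triangle have length at least $p_*D/a-h$. It therefore contains a disc of radius $\rho_2$ whenever $D\ge C(1+\rho_2)$. The second claim is symmetric.

Of two independent lattice vectors, at least one has $\zeta_1\ne\zeta_2$. Hence $\tau_0\le\sqrt2\rho_2$, and $D$ can be rounded up to a multiple of $\tau_0$. ∎

**Lemma 5.** *If $\tau_1,\tau_2\ge1$, then $K_2+\langle W^2\rangle\gtrsim\varepsilon\min\{1,\rho_1+1/\rho_2\}$.*

*Proof.* Translation by $(-D,0)$ preserves $\nu$ and maps $\mathcal B\cap\{\sigma_1\ge D\}$ into $\mathcal B$. By Lemma 4 and (9), the integral of $\Phi$ over that set is at most $A/4$. The same holds for $\sigma_2$. Thus, with $\mathcal B'=\mathcal B\cap[0,D)^2$,

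$$
\int_{\mathcal B'}\Phi\,d\nu\ge A/2 .
$$

By (10), this integral is at most $D\tau_1M_2$. Hence $K_2\gtrsim\varepsilon/D$.

Along each segment of $\mathcal B$ with direction $(-1,-1)$, formula (5) gives $\Phi'=\Phi(a-\Phi)$. Let $0<\eta\le a/2$. Where $\Phi\le\eta$, we have $\Phi\le2\Phi'/a$. Elsewhere $\Phi\le\Phi^2/\eta$. On each segment, therefore,

$$
\int\Phi\le\frac{2\eta}a+\frac1\eta\int\Phi^2 .
$$

The segments meeting $\mathcal B'$ satisfy $|\sigma_1-\sigma_2|<D$, so their total transverse weight under $\nu$ is at most $2D$. Hence

$$
\frac A2\le\frac{4D\eta}{a}+\frac{\tau_1\tau_2}{\eta}\langle W^2\rangle .
$$

Choosing $\eta=a\min\{1/2,A/(16D)\}$ gives $\langle W^2\rangle\ge\varepsilon\eta/4$. Together, the two estimates give

$$
\frac{K_2+\langle W^2\rangle}{\varepsilon}\gtrsim\frac1{1+\rho_2}+\min\Big\{1,\frac{\rho_1\rho_2}{1+\rho_2}\Big\}\gtrsim\min\Big\{1,\rho_1+\frac1{\rho_2}\Big\}.\qquad∎
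$$

The direction of $\zeta^*$ enters through the following function. For $|w|\le1$, write $w^\pm=\max(\pm w,0)$ and

$$
G(w)=w^++\frac1{\rho_2}\ln\Big(2+\frac{\rho_2}{1+\rho_2w^-}\Big).
$$

**Lemma 6.** *Let $\tau_1,\tau_2\ge1$, $\rho_1\le1/2$ and $\rho_2\ge1$. Then $\Phi(0)\lesssim\rho_1$. For $j=1,2$, we have $K_j\gtrsim\varepsilon$ if $\omega_j\ge\omega_*$, and $K_j\asymp\varepsilon G(\omega_j)$ if $\omega_j<\omega_*$.*

*Proof.* The definitions of $\Phi$ and $\Gamma$ are symmetric in the two indices, so take $j=2$. Note that

$$
K_2/\varepsilon\asymp\tau_1M_2/(\rho_1\rho_2).\tag{16}
$$

*Step 1: reduction to one lattice line.* For $h\ge0$, let

$$
\Sigma(h)=\sum_{q\ge0}\exp\big(-a\max(q\zeta_1^*-h,\ q\zeta_2^*)\big)\ge\sum_{q\ge0}e^{-aq\rho_1}\ge\frac1{a\rho_1}.
$$

In the integral (5) for $S(h,0)$, the two floors are at least $n_1$ and $n_2$ exactly when

$$
t\ge t_n:=\max(n_1\tau_1-h,\ n_2\tau_2)=T(n)+\max(\zeta_1(n)-h,\ \zeta_2(n)).
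$$

For $n=qn^*$ with $q\ge0$, the intervals $[t_n,t_n+1)$ are disjoint and lie in $[0,\infty)$. Hence

$$
S(h,0)\ge e^{-a}\Sigma(h)\qquad(h\ge0).\tag{17}
$$

In particular, $\Phi(0)\lesssim\rho_1$.

Splitting the same integral according to the values of the floors gives

$$
S(h,0)\le\frac1a\sum_{n_1,n_2\ge0}\exp\big(-a\max(\zeta_1(n)-h,\ \zeta_2(n))\big).
$$

The terms on the line $\mathbb R\zeta^*$ sum to $\Sigma(h)$. Every other term has $|\zeta(n)|\ge\rho_2$. By (14) and the lattice point count, those terms sum to $O(e^{ah-\kappa\rho_2}/\rho_1)$.

So $S(h,0)\lesssim\Sigma(h)$ for $0\le h\le\kappa_0\rho_2$, where $\kappa_0$ is a small constant. By (15), we may also require $\kappa_0\rho_2\le\tau_1$. Lemma 4 gives $\int_0^\infty\Phi(h,0)\,dh\le\frac43\int_0^D\Phi(h,0)\,dh$. With (11) and (17), this yields

$$
\int_0^{\kappa_0\rho_2}\frac{dh}{\Sigma(h)}\lesssim\tau_1M_2\lesssim\tau_0\rho_1+\int_0^D\frac{dh}{\Sigma(h)}.\tag{18}
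$$

*Step 2: the case $\omega_2\ge\omega_*$.* Here $\Sigma(h)\le\sum_qe^{-aq\rho_1\omega_*}\lesssim1/\rho_1$. By (16) and (18), $K_2\gtrsim\varepsilon$.

*Step 3: the case $\omega_2<\omega_*$.* By (14), $\omega_1\ge2\omega_*$, and so $\omega_0:=\omega_1-\omega_2\in[\omega_*,2]$. By (13), $\tau_0\le\rho_1\omega_0\le1$.

The function $\xi\mapsto\max(\xi\omega_1-h,\xi\omega_2)$ is 1-Lipschitz and changes branch at $\xi=h/\omega_0$. Comparing the sum with an integral gives

$$
\rho_1\Sigma(h)\asymp\int_0^{h/\omega_0}e^{-a\omega_2\xi}d\xi+\frac{e^{-a\omega_2h/\omega_0}}{a\omega_1}\asymp\int_0^{1+h/\omega_0}e^{-a\omega_2\xi}d\xi .
$$

For any $H\asymp\rho_2$, it follows that

$$
\int_0^H\frac{dh}{\Sigma(h)}\asymp\rho_1\int_1^{1+H/\omega_0}\frac{a\omega_2}{1-e^{-a\omega_2\xi}}\,d\xi,
$$

where the last integrand means $1/\xi$ if $\omega_2=0$.

If $\omega_2\ge0$, this integrand is $\asymp\omega_2+1/\xi$. If $\omega_2<0$, it is $\asymp1/\xi$ for $\xi\le1+1/|\omega_2|$, and its integral beyond that point is $O(1)$. In both cases the last integral is $\asymp\rho_2G(\omega_2)\ge\ln2$. Thus both sides of (18) are $\asymp\rho_1\rho_2G(\omega_2)$, and (16) completes the proof. ∎

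### 3.4. Optimality of the Impulse Intervals

Define $\Psi(w)=\min\{1,\ \rho_1+G(w)\}$. The following theorem gives the order of the excess loss for every pair of periods.

**Theorem 1.** *Under (H), every solution of (1) with initial data as in Section 2 satisfies the following.*

*(i) If $\tau_1,\tau_2\ge1$, then*

$$
L-L_-\asymp\varepsilon\,\Psi(\omega_2),\qquad 0\le L_+-L\lesssim\varepsilon\,\Psi(\omega_1).
$$

*(ii) If $\tau_{\min}<1$, then $L-L_-\asymp\varepsilon$.*

*Proof.* By (8), both $L-L_-$ and $L_+-L$ are nonnegative and $O(\varepsilon)$.

(i) If $\rho_1>1/2$ or $\rho_2<1$, then $\Psi\asymp1$, and the lower bound follows from Lemmas 3 and 5. Otherwise Lemma 6 applies. Lemmas 3, 5 and 6 then give $L-L_-\gtrsim\varepsilon\Psi(\omega_2)$. The upper bound involving $\omega_j$ is immediate if $\omega_j\ge\omega_*$, because $\Psi(\omega_j)\asymp1$. If $\omega_j<\omega_*$, it follows from Lemmas 3 and 6.

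(ii) If $\tau_2<1$, then $K_2\ge\varepsilon/2$ by (10), and Lemma 3 applies. Suppose instead that $\tau_1<1\le\tau_2$, and put $V=We^{p_1\sigma_1}$. Then $W\le V\le e^aW$. Between chemical pulses, $V$ is continuous and $V'=(a-p_1-W)V$. Hence

$$
(a-p_1)\int_{q\tau_2}^{(q+1)\tau_2}V\le V((q+1)\tau_2)+\int_{q\tau_2}^{(q+1)\tau_2}VW .
$$

Since $a-p_1\ge p_*$, averaging gives $\varepsilon\lesssim K_2+\langle W^2\rangle$. Apply Lemma 3 again. ∎

We can now say how far the choice of periods can reduce the loss at fixed $p_1,p_2$.

**Theorem 2.** *Assume (H).*

*(i) For all $\tau_1,\tau_2>0$,*

$$
L-L_-\gtrsim\varepsilon\min\Big\{1,\ \varepsilon\tau_{\max}+\frac1{\tau_{\min}}\Big\}\gtrsim\varepsilon^{3/2}.
$$

*In particular, an excess $O(\varepsilon^{3/2})$ as $\varepsilon\to0$ requires both periods to have order $\varepsilon^{-1/2}$.*

*(ii) Let $\varepsilon$ be sufficiently small, $\tau=\varepsilon^{-1/2}$ and $\tau'=(1+2\varepsilon/p_*)\tau$. Then*

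$$
\begin{aligned}
L&=L_-+O(\varepsilon^{3/2})&&\text{if }(\tau_1,\tau_2)=(\tau',\tau),\\
L&=L_++O(\varepsilon^{3/2})&&\text{if }(\tau_1,\tau_2)=(\tau,\tau').
\end{aligned}
$$

*Proof.* (i) If $\tau_{\min}<1$ or $\rho_1>1/2$, Theorem 1 gives $L-L_-\asymp\varepsilon$. Otherwise use $\Psi(\omega_2)\gtrsim\min\{1,\rho_1+1/\rho_2\}$ and (15). The second inequality follows from $\varepsilon\tau_{\max}+1/\tau_{\min}\ge2\sqrt\varepsilon$ and $\varepsilon<a$.

(ii) In both cases $A\asymp1$. For $n=(1,1)$ we have $\Delta=\pm2\sqrt\varepsilon/p_*$, so (13) gives $|\zeta(n)|\asymp\sqrt\varepsilon$. A lattice vector not parallel to $\zeta(n)$ has length at least $A/(a|\zeta(n)|)\asymp\varepsilon^{-1/2}$. For small $\varepsilon$, therefore,

$$
\zeta^*=\zeta(1,1),\qquad\rho_1\asymp\varepsilon^{1/2},\qquad\rho_2\asymp\varepsilon^{-1/2}.
$$

In the first case, (13) gives $a\zeta_2^*\le-\sqrt\varepsilon$. Thus $\omega_2\le-\kappa$ and $\Psi(\omega_2)\lesssim\sqrt\varepsilon$. In the second case, $a\zeta_1^*\le-\sqrt\varepsilon$, so $\Psi(\omega_1)\lesssim\sqrt\varepsilon$. Apply Theorem 1. ∎

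Call a sequence of schedules satisfying (H) *asymptotically optimal* if $L/L_-\to1$. By Theorem 1, this does not depend on the solutions chosen. Braces below denote fractional parts.

**Theorem 3.** *Fix the biological parameters and $p_*$, and consider schedules satisfying (H).*

*(i) A sequence is asymptotically optimal if and only if one can choose positive integers $n_1,n_2$ for each schedule so that $\Delta=n_1\tau_1-n_2\tau_2$ satisfies*

$$
\Delta\to0,\qquad\frac{\Delta}{\varepsilon\tau_1\tau_2}\to0,\qquad\liminf\frac{p_1\Delta}{\varepsilon n_2\tau_2}\ge1.\tag{19}
$$

*(ii) There is an asymptotically optimal sequence with constant ratio $\tau_1/\tau_2=\chi$ if and only if $\chi$ is irrational and $\liminf_{q\to\infty}q\{q\chi\}=0$.*

*(iii) If one period is an integer multiple of the other, then $L-L_-\asymp\varepsilon$, uniformly in that integer.*

*Proof.* (i) By Theorem 1, asymptotic optimality is equivalent to

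$$
\tau_{\min}\ge1\text{ eventually},\qquad\rho_1\to0,\qquad\rho_2\to\infty,\qquad\omega_2^+\to0.\tag{20}
$$

Assume (20) and take $n=n^*$, whose entries are eventually positive. By (14), $\Delta=\rho_1(\omega_1-\omega_2)\asymp\rho_1$. Hence $\Delta\to0$ and $\Delta/A\asymp1/\rho_2\to0$. By (13),

$$
\varepsilon n_2\tau_2-p_1\Delta=a\rho_1\omega_2\le o(\Delta).
$$

This proves (19).

Conversely, (19) gives $\varepsilon n_2\tau_2\lesssim\Delta$ eventually, and so $\varepsilon n_1\tau_1=\varepsilon n_2\tau_2+\varepsilon\Delta\lesssim\Delta$. Dividing by $A$ yields

$$
n_2/\tau_1\to0,\qquad n_1/\tau_2\to0.\tag{21}
$$

Thus both periods tend to infinity. By (13), $|\zeta(n)|\asymp\Delta\to0$, while lattice vectors not parallel to $\zeta(n)$ have length $\gtrsim A/\Delta\to\infty$. Hence $\rho_1\to0$, $\rho_2\to\infty$, and $\zeta^*$ eventually has the direction of $\zeta(n)$. The last condition in (19) gives $\omega_2^+\to0$.

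(ii) For an asymptotically optimal sequence, (19) and (21) give, eventually,

$$
0<n_1(n_1\chi-n_2)=\Delta\,n_1/\tau_2\to0 .
$$

This forces the stated conditions on $\chi$. Conversely, choose $n_1\to\infty$ with $n_1\{n_1\chi\}\to0$, and set

$$
n_2=\lfloor n_1\chi\rfloor,\quad\varepsilon=\frac{p_*\{n_1\chi\}}{n_2},\quad p_1=p_2=\frac{a-\varepsilon}2,\quad\tau_2=\varepsilon^{-1/2},\quad\tau_1=\chi\tau_2 .
$$

Then (H) holds eventually, $A=\chi$, and $\Delta=(n_2\{n_1\chi\}/p_*)^{1/2}\to0$. The last quotient in (19) equals $p_1/p_*\ge1$, so (i) applies.

(iii) By Theorem 1, we may assume $\tau_{\min}\ge1$ and $\rho_1\le1/2$. Then $\zeta_1^*-\zeta_2^*$ is a multiple of $\tau_{\min}$ with absolute value less than $1$, so it vanishes. Hence $\omega_2=1/\sqrt2$ and $\Psi(\omega_2)\asymp1$. ∎

## 4. A Numerical Example

Figure 1 of [1] uses $r=0.1$, $k=1$, $\alpha=0.2$, $c_1=0.5$, $c_2=0.8$, $\gamma=0.15$, $\delta=0.2$, $d=0.05$ and $\lambda=0.35$. For $0\le\phi\le1$, these values give

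$$
a=0.05,\qquad b=0.25-0.16\phi>0,\qquad R=\frac{7\theta}{12(1-0.44\phi)}.
$$

Our proofs place no upper bound on the replication rate $\theta$. For the illustrative value $\theta=100$, we have $1+R>59$. The two schedules of Theorem 2(ii) use the same mean amounts of both agents, and their periods differ by $O(\sqrt\varepsilon)$. Yet the ratio of their losses tends to $1+R$ as $\varepsilon\to0$. These figures evaluate the formulas above and do not come from a simulation.

The effect can be interpreted as follows. In the better schedule,

$$
a\tau_2<P_1+P_2<a\tau_1,
$$

and the virus release drifts slowly later relative to the spray. While the release comes first, a pair of doses begins once every $\tau_1$, and the pest peaks tend to grow. Once the spray comes first, a pair begins every $\tau_2$, and the peaks decline. Pests are therefore abundant mainly when the virus reaches them first, so most of them become infected and produce more virus. Exchanging the periods reverses this pattern.

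## 5. Discussion and Conclusions

Under (H), we have determined the order of the excess crop loss for every pair of periods in the model of [1]. Near the eradication threshold, two suitably chosen periods match, to first order, the best loss available to any programme with the same mean doses. Their least excess over $L_-$ has order exactly $\varepsilon^{3/2}$. Short periods let the chemical kill potential hosts of the virus, and long periods produce high pest peaks. The balance lies at periods of order $\varepsilon^{-1/2}$.

The independence of the two periods is essential within model (1), where both pulse trains start at time zero. Frequent application, equal periods and integer multiples all leave an excess of order $\varepsilon$. Asymptotic optimality requires a near coincidence $n_1\tau_1\approx n_2\tau_2$, with the virus slightly late.

These results concern long-run averages. One beat of the schedules in Theorem 2(ii) lasts a time of order $\varepsilon^{-3/2}$, so they are not recommendations for a single growing season. We have not computed the implied constants, and for $L_+-L$ we have proved only an upper bound. It remains open whether the least excess divided by $\varepsilon^{3/2}$ converges when the mean doses approach a fixed point of the threshold.
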